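# Optimal rates for measuring area by finitely many projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cauchy–Crofton formula expresses the area of a $j$-dimensional surface in $\mathbb R^n$ as an average over its projections. This paper determines, up to a logarithmic factor, the accuracy that can be guaranteed with $N$ projections. The optimal relative error is $N^{-1/2-3/(2d)}$, where $d=\max(j,n-j)$. For curves and hypersurfaces this is the classical rate for approximating a ball by zonotopes. In every other case it is better, by a power of $N$, than the rate obtained from the dimension $j(n-j)$ of the Grassmannian.

The proof uses a lattice from a division algebra to concentrate the invariant measure on a few very small balls. The random local quadrature formulas of Bourgain–Lindenstrauss and Mhaskar are then applied on these balls.

The same method estimates the intrinsic volumes $V_{n-2}$ and $V_{n-3}$ of all convex bodies faster than the Monte Carlo rate. For $V_2$ in $\mathbb R^4$, the exact order is $1/N$.

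## 1 Introduction

A basic problem of integral geometry and stereology is to recover the size of an object from its projections. The classical formulas require the projections onto all subspaces of a given dimension, while only finitely many can be observed. One therefore asks how many subspaces, chosen in advance, ensure a relative error at most $\epsilon$ for every object.

For plane curves this is the problem of Steinhaus' longimeter [16]. Betke and McMullen [2] studied the estimation of intrinsic volumes from projections. They showed that the case of surface area is equivalent to approximating the Euclidean ball by zonotopes. That problem was solved by Bourgain, Lindenstrauss and Milman [4], Bourgain and Lindenstrauss [3], Matoušek [10] and Siegel [15]. Their results settle the question for curves and hypersurfaces. For $2\le j\le n-2$ there are inequalities for special systems of subspaces (e.g., [2, 5]), but to our knowledge the optimal rate has not been found in any case, including surfaces in $\mathbb R^4$.

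Our main purpose is to find this rate for surfaces of every dimension and codimension. This also answers the question of Betke and McMullen for zonoids, when the data are the volumes of the projections. As a by-product, we obtain estimates for arbitrary convex bodies in codimensions 2 and 3.

Section 2 describes the earlier bounds and the ideas we use. The main theorems are stated in Section 3 and applied to surfaces and zonoids in Section 4. The proofs are in Section 5.

## 2 Technical introduction

Let $E,F$ be $j$-dimensional subspaces of $\mathbb R^n$. Orthogonal projection from $F$ to $E$ multiplies volumes by a factor $[E,F]$. Measuring area by $N$ projections amounts to approximating the constant $1$, uniformly in $F$, by a sum
$$\sum_{i=1}^N a_i[E_i,F].$$
In the terminology of Mhaskar [11], this is a shallow network on the Grassmannian.

Two general results apply. In Plücker coordinates, $[E,F]$ is the absolute value of an inner product. The theorems on zonotopes [10, 15] therefore give the error $N^{-1/2-3/(2q)}$ with $q=\binom nj-1$. Mhaskar's theorem [11, Corollary 4.1] depends only on the dimension of the support of the representing measure. It gives $q=j(n-j)$, with an extra factor $\sqrt{\log N}$.

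The argument of [11], which develops that of [3], cuts the measure into $N$ small pieces. Each piece is replaced by a random quadrature formula that is unbiased and is always exact for polynomials of a fixed degree. Only pieces meeting the singular set of the kernel contribute an error, and these errors cancel by independence. The dimension enters through the diameter $N^{-1/q}$ of the pieces.

We use this argument after changing the representing measure. The main points are as follows.

- In matrix coordinates, the kernel involves only frequencies of rank one (Lemma 5.1). This is an elementary local counterpart of the description of the range of the cosine transform by Alesker and Bernstein [1].
- An order in a division algebra gives a lattice whose nonzero points stay away from these frequencies. Such lattices are familiar in space-time coding (e.g., [9]). Our use of them is modeled on Frolov's use of number fields in cubature [6].
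- It follows that the invariant measure can be replaced, with negligible error, by a measure on $N$ balls of radius about $N^{-1/d}$ (Theorem 5.1).
- A matching lower bound follows by restricting $F$ to a sphere of dimension $d$ and using spherical harmonics, as in [4].

## 3 The set-up and main theorems

### 3.1 Basic set-up

Let $n\ge3$, $1\le j\le n-1$, and
$$m=n-j,\qquad d=\max(j,m).$$
Let $\mathbb G$ be the Grassmannian of $j$-dimensional subspaces of $\mathbb R^n$, with invariant probability measure $\mu^*$. If the columns of $U$ and $V$ are orthonormal bases of $E$ and $F$, then $[E,F]=|\det(U^TV)|$. We have $[E,F]=[E^\perp,F^\perp]$.

A convex body is a nonempty compact convex set, and $K|E$ is the orthogonal projection of $K$ onto $E$. By Kubota's formula, the intrinsic volume $V_j(K)$ is a fixed multiple of $\int\operatorname{vol}_j(K|E)\,d\mu^*(E)$. We refer to [14] for standard facts about convex bodies.

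**Constant convention.** The letters $c,c_1,\dots$ stand for positive constants that may change at each occurrence. They may depend on $n$ and on other fixed parameters, but never on $N$, on the scale $t$ used below, or on the object being measured. We write $A\sim B$ if $c_1A\le B\le c_2A$.

**Example 3.1.** Oriented planes in $\mathbb R^4$ correspond to pairs $(x,y)\in\mathbb S^2\times\mathbb S^2$, and $[E,F]=|x\cdot x'+y\cdot y'|/2$. The average over $x$ is $(1+(y\cdot y')^2)/4$. Averaging further over the three coordinate vectors $y$ gives $1/3$ for every $F$. Thus a measure on three 2-spheres can replace $\mu^*$, although $\mathbb G$ has dimension 4. Theorem 5.1 provides a substitute for this identity in all dimensions.

### 3.2 Main theorems

We treat all odd powers of the kernel. The case of area is $\alpha=1$.

**Theorem 3.1.** *Let $\alpha$ be an odd positive integer, $N\ge2$, and*
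$$\gamma=\frac12+\frac{2\alpha+1}{2d}.$$

*(a) There are $E_1,\dots,E_N\in\mathbb G$ and $a_1,\dots,a_N\ge0$ such that*
$$\sup_{F\in\mathbb G}\Big|\sum_{i=1}^Na_i[E_i,F]^\alpha-1\Big|\le cN^{-\gamma}(\log N)^{5d\alpha}.\tag{3.1}$$

*(b) For all $E_1,\dots,E_N\in\mathbb G$ and all real $a_1,\dots,a_N$, the left side of (3.1) is at least $c_1N^{-\gamma}$.*

**Remark 3.1.** If $2\le j\le n-2$, then $d<j(n-j)$, so the exponent exceeds both exponents in Section 2. For $\alpha=1$ and planes in $\mathbb R^4$, it rises from $7/8$ to $5/4$. For 3-planes in $\mathbb R^6$, it rises from $2/3$ to $1$. For $j=1$ and $j=n-1$ the theorem is known, without the logarithm [8, 10, 15].

**Theorem 3.2.** *Let $m\in\{2,3\}$, $N\ge2$, and $\beta=\frac12+\frac{4-m}{2d}$.*

*(a) There are $E_1,\dots,E_N\in\mathbb G$ and $a_1,\dots,a_N\ge0$ such that every convex body $K$ satisfies*
$$\Big|\sum_{i=1}^Na_i\operatorname{vol}_j(K|E_i)-V_j(K)\Big|\le cN^{-\beta}(\log N)^{5d}\,V_j(K).\tag{3.2}$$

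*(b) If $j\le m$, so that $\beta=2/m$, the logarithm can be omitted. The order $N^{-2/m}$ is then the best possible.*

**Remark 3.2.** For $j>m$ we do not prove that $\beta$ is optimal. In that case our lower bounds give only $cN^{-\min(2/m,\;1/2+3/(2j))}$.

## 4 Examples and applications

### 4.1 Area of surfaces

Let $M\subset\mathbb R^n$ be a compact $j$-dimensional surface, either $C^1$ or polyhedral. By the area formula, its projected area counted with multiplicity is
$$\mathcal A(M,E)=\int_E\#\big(M\cap(x+E^\perp)\big)\,dx=\int_M[E,T_yM]\,d\mathcal H^j(y).\tag{4.1}$$

**Corollary 4.1.** *Let $\gamma=\frac12+\frac3{2d}$. The subspaces and weights of Theorem 3.1(a) with $\alpha=1$ satisfy, for every $M$,*
$$\Big|\sum_{i=1}^Na_i\mathcal A(M,E_i)-\mathcal H^j(M)\Big|\le cN^{-\gamma}(\log N)^{5d}\,\mathcal H^j(M).$$
*Conversely, for any $E_1,\dots,E_N$ there are polyhedral surfaces $M,M'$ with $\mathcal A(M,E_i)=\mathcal A(M',E_i)$ for all $i$, and*
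$$\mathcal H^j(M)\ge(1+c_1N^{-\gamma})\,\mathcal H^j(M')>0.$$

*Proof.* For the first assertion, integrate (3.1) over $M$.

For the second, Theorem 3.1(b) and the Hahn–Banach theorem give a signed measure $\nu$ on $\mathbb G$ of total variation 1 that annihilates each $[E_i,\cdot]$ and has $\nu(\mathbb G)\ge cN^{-\gamma}$. Applying Carathéodory's theorem to $\nu^+$ and $\nu^-$, we may take $\nu$ finitely supported. For each atom $F$ of $\nu^+$, take a cube parallel to $F$ of volume $\nu^+(\{F\})$. Let $M$ be a disjoint union of these cubes and one fixed unit cube. Construct $M'$ from $\nu^-$ in the same way. ∎

Thus the number of projections needed for relative error $\epsilon$ is $\epsilon^{-2d/(d+3)}$, up to a logarithmic factor, even if the measurements are combined nonlinearly.

### 4.2 Intrinsic volumes of zonoids

**Corollary 4.2.** *Consider formulas $\sum_{i=1}^Na_i\operatorname{vol}_j(Z|E_i)$ for $V_j(Z)$. The least relative error attainable simultaneously for all zonoids $Z$ lies between $c_1N^{-1/2-3/(2d)}$ and $cN^{-1/2-3/(2d)}(\log N)^{5d}$.*

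*Proof.* Let $Z$ be the sum of the segments $[0,z_l]$. For a linearly independent set $I$ of $j$ generators, let $F_I$ be their span and $v_I$ the volume of their parallelotope. Then
$$V_j(Z)=\sum_Iv_I,\qquad\operatorname{vol}_j(Z|E)=\sum_Iv_I[E,F_I].$$
Hence (3.1) gives the upper bound for zonotopes, and by continuity for zonoids. For the lower bound, apply Theorem 3.1(b) to $j$-dimensional cubes. ∎

## 5 Proofs

We pass to matrix coordinates in Section 5.1 and construct the new measure in Section 5.2. The random quadrature formulas are described in Section 5.3. The two theorems are proved in Sections 5.4 and 5.5.

### 5.1 Coordinates

Let $\mathbb M=\mathbb R^{j\times m}$, with the Frobenius inner product and norm. We write $\hat\sigma(Z)=\int e^{-2\pi i\langle Z,X\rangle}d\sigma(X)$ and identify densities with measures. For a function $\psi$ on $\mathbb R^D$, put $\psi_\delta=\delta^{-D}\psi(\cdot/\delta)$.

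We use the Gevrey class of order 2, defined by the local estimates $|\partial^\nu f|\le c^{|\nu|+1}(\nu!)^2$. It is closed under products, under division by nonvanishing members, and under analytic substitutions. Its compactly supported members satisfy
$$|\hat f(Z)|\le c\exp(-c_1|Z|^{1/2});\tag{5.1}$$
see [13, Chapter 1].

For $X\in\mathbb M$, let $\pi_X$ be the $j\times n$ matrix $(I\ \ X)$, let $E_X$ be its row space, and put $J(X)=\det(I+XX^T)^{1/2}$. In this chart $\mu^*$ has density $cJ^{-n}$. If the columns of $V$ form an orthonormal basis of $F$, set
$$P_V(X)=\det(\pi_XV),\qquad g_K(X)=\operatorname{vol}_j(\pi_XK).$$
Then $|P_V(X)|=J(X)[E_X,F]$ and $g_K(X)=J(X)\operatorname{vol}_j(K|E_X)$.

The coordinate subspaces $F_I\in\mathbb G$ satisfy $\sum_I[E,F_I]^2=1$. Let $s_0=\frac12\binom nj^{-1}$, and let $\vartheta(s)=\exp(-1/(s-s_0))$ for $s>s_0$ and $\vartheta(s)=0$ otherwise. Dividing the functions $\vartheta([E,F_I]^2)$ by their sum gives a partition of unity on $\mathbb G$. The resulting pieces of $\mu^*$ differ only by permutations of coordinates.

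The piece with $I=\{1,\dots,j\}$ has compact support in the chart, since $[E_X,F_I]=1/J(X)$. Let $\rho$ be its density divided by $J^\alpha$, where $\alpha=1$ for Theorem 3.2. Then $\rho$ is a nonnegative, compactly supported Gevrey function.

The integral $\int[E,F]^\alpha d\mu^*(E)$ is a positive constant. For the upper bounds it therefore suffices to approximate
$$\int|P_V|^\alpha\rho\,dX\qquad\text{and}\qquad\int g_K\,\rho\,dX,$$
uniformly in $V$ and in $K$ respectively, by replacing $\rho$ with a positive measure having few atoms. Our measures will have at most $ct^d$ atoms, and we take $t=c_1N^{1/d}$ with $c_1$ small. We may assume that $t$ is large, since zero weights suffice for bounded $N$.

### 5.2 Concentration of the measure on small balls

**Theorem 5.1.** *Let $t\ge c$ and $r=(\log t)^{3d}/t$. There is a measure $\tau=\sum_i\tau_i$ on $\operatorname{supp}\rho$ with the following properties.*

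1. *There are at most $ct^d$ pieces $\tau_i$. Each is positive, has mass at most $ct^{-d}$, and is supported in a closed ball $\mathbb B(X_i,r)$.*
2. *For every polynomial $p$ and every $R>0$, the measure $\sigma=\tau-\rho$ satisfies*
$$\sup_{\operatorname{rank}Z\le1}|\widehat{p\sigma}(Z)|+\sup_{\xi\in\mathbb S^{j-1}}\int_{\mathbb R^m}|\widehat{p\sigma}(\xi\theta^T)|\,d\theta\le c(p,R)\,t^{-R}.\tag{5.2}$$
3. *For every $R>0$, we have $|\int f\,d\sigma|\le ct^{-R}$, uniformly for $f$ in a bounded subset of $C^\infty(\mathbb M)$.*

*Proof.* There is a central division algebra of dimension $d^2$ over $\mathbb Q$ with local invariant $1/d$ at 2, invariant $-1/d$ at 3, and invariant 0 at all other places [12, §32]. Its tensor product with $\mathbb R$ is $\mathbb R^{d\times d}$. An order $\Lambda$ in this algebra is thus a full lattice in $\mathbb R^{d\times d}$. The determinant of a nonzero element of $\Lambda$ is its reduced norm, a nonzero integer.

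Let $\Lambda_t=t^{1/d}\Lambda$. The second singular value of a matrix is at most its distance from any matrix of rank at most one. Therefore
$$t\le|\det k|\le|k|\,|k-Z|^{d-1},\qquad k\in\Lambda_t\setminus\{0\},\quad\operatorname{rank}Z\le1.\tag{5.3}$$
The dual lattice $\Lambda_t^*=t^{-1/d}\Lambda^*$ has covolume $v=ct^{-d}$. It has at most $ct^d$ points in any fixed ball.

Identify $\mathbb M$ with the upper left block of $\mathbb R^{d\times d}$. Let $\tilde\rho$ be the product of $\rho$ with a fixed compactly supported Gevrey probability density in the remaining entries. Let $\chi$ be a Gevrey probability density supported in the unit ball of $\mathbb R^{d\times d}$. Define $\tau$ as the image, under projection onto the block, of
$$\tilde\rho\cdot v\sum_{Y\in\Lambda_t^*}\chi_r(\cdot-Y)=\tilde\rho\sum_{k\in\Lambda_t}\hat\chi(rk)\,e^{2\pi i\langle k,\cdot\rangle}.\tag{5.4}$$
The equality is Poisson's summation formula. The nonzero terms on the left give the pieces $\tau_i$, and property 1 follows.

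The term $k=0$ on the right gives $\rho$. Hence
$$\Big|\int f\,d\sigma\Big|\le\sum_{k\ne0}|\widehat{f\tilde\rho}(-k)|.$$
Since $\widehat{f\tilde\rho}$ decays rapidly and $\Lambda_t=t^{1/d}\Lambda$, this proves property 3. Similarly,
$$\widehat{p\sigma}(Z)=\sum_{k\ne0}\hat\chi(rk)\,\widehat{p\tilde\rho}(Z-k),\qquad Z\in\mathbb M.\tag{5.5}$$

Let $\Delta(k)$ be the distance from $k$ to the matrices of rank at most one. The map $\theta\mapsto\xi\theta^T$ is an isometry, so (5.1) bounds the left side of (5.2) by
$$c\sum_{k\ne0}\exp\big(-c_1|rk|^{1/2}-c_1\Delta(k)^{1/2}\big).$$
If $k\neq0$ and $|rk|\le(\log t)^3$, then $|k|\le t(\log t)^{-3(d-1)}$, and (5.3) gives $\Delta(k)\ge(\log t)^3$. So the last sum is at most
$$e^{-c_2(\log t)^{3/2}}\sum_ke^{-c_1|rk|^{1/2}/2}\le c\,r^{-d^2}e^{-c_2(\log t)^{3/2}}.$$
This decays faster than every power of $t$, proving (5.2). ∎

### 5.3 Random quadrature formulas

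We recall the following result [11, Theorem 5.2], which is derived there from Tchakaloff's theorem. Let $\nu$ be a probability measure on a compact space, and fix $D$ continuous functions. There is a random probability measure $\omega$ with at most $D+2$ atoms such that every realization gives these functions the same integrals as $\nu$, and
$$\mathbb E\int f\,d\omega=\int f\,d\nu\quad\text{for every continuous }f.\tag{5.6}$$

The next theorem is the sampling argument of [3, 11], with Bernstein's inequality in place of Hoeffding's.

**Theorem 5.2.** *Let $\tau=\sum\tau_i$ be as in Theorem 5.1, and let $\Pi$ be the polynomials of at most a fixed degree. Let $\mathcal F$ be a set of at most $t^c$ continuous functions. Suppose that for each $f\in\mathcal F$ there are $Q_i\in\Pi$ with*
$$|f-Q_i|\le H\ \text{ on }\operatorname{supp}\tau_i,\qquad\sum_i\int|f-Q_i|^2d\tau_i\le S^2.$$
*Then there is a positive measure $\mu$ on $\operatorname{supp}\rho$, with the same mass as $\tau$ and at most $ct^d$ atoms, such that*
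$$\Big|\int f\,d(\mu-\tau)\Big|\le c\big(St^{-d/2}\sqrt{\log t}+Ht^{-d}\log t\big),\qquad f\in\mathcal F.\tag{5.7}$$

*Proof.* Let $w_i$ be the mass of $\tau_i$. Choose independent measures $\omega_i$ as above for $\tau_i/w_i$ and a basis of $\Pi$. Put $\mu=\sum w_i\omega_i$. By exactness on $\Pi$, the error for $f$ is the sum of the independent variables
$$\Omega_i=w_i\int(f-Q_i)\,d\omega_i-\int(f-Q_i)\,d\tau_i.$$
They have mean zero by (5.6), and $|\Omega_i|\le cHt^{-d}$. Jensen's inequality and (5.6) give
$$\mathbb E\,\Omega_i^2\le w_i^2\,\mathbb E\int|f-Q_i|^2d\omega_i=w_i\int|f-Q_i|^2d\tau_i.$$
The total variance is therefore at most $ct^{-d}S^2$. Bernstein's inequality and a union bound show that (5.7) holds with positive probability. ∎

### 5.4 Proof of Theorem 3.1

We first show that replacing $\rho$ by $\tau$ has a negligible effect. The Gaussian representation of $|\det|$ used here is familiar from random matrix theory.

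**Lemma 5.1.** *Let $P(X)=\det(A+XB)$, where $A\in\mathbb R^{j\times j}$ and $B\in\mathbb R^{m\times j}$ range over fixed bounded sets. For every odd positive integer $a$ and every $R>0$,*
$$\Big|\int|P|^a\,d(\tau-\rho)\Big|\le ct^{-R}.$$

*Proof.* Write $C=A+XB$ and let $\delta>0$. Integrating first in $y$ and then in $x$ gives
$$D_\delta(X):=\det(CC^T+\delta^2I)^{-1/2}=\int_{\mathbb R^j}\int_{\mathbb R^j}e^{-2\pi i\,x^TCy}\,e^{-\pi\delta^2|x|^2-\pi|y|^2}\,dy\,dx.$$
Here $x^TCy=x^TAy+\langle x(By)^T,X\rangle$, and the frequency $x(By)^T$ has rank at most one. The Gaussian weight has mass $\delta^{-j}$. The polynomial $P^{a+1}$ has bounded degree and coefficients. Thus (5.2) gives
$$\Big|\int P^{a+1}D_\delta\,d(\tau-\rho)\Big|\le c\,\delta^{-j}t^{-(j+1)R}.$$

If $s_1,\dots,s_j$ are the singular values of $C$, then
$$|P|=\prod_ls_l,\qquad P^2D_\delta=\prod_l\frac{s_l^2}{\sqrt{s_l^2+\delta^2}}.$$
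Corresponding factors differ by at most $\delta$. Since $a-1$ is even, $|P|^a$ and $P^{a+1}D_\delta$ differ by at most $c\delta$ on $\operatorname{supp}\rho$. Take $\delta=t^{-R}$. ∎

Each $P_V$ has the form in Lemma 5.1, and so do its bounded translates. Call an index $i$ *singular* for $V$ if $P_V$ vanishes somewhere in $\mathbb B(X_i,r)$.

**Lemma 5.2.** *Uniformly in $V$,*
$$\sum_{i\ \mathrm{singular}}\int|P_V|\,d\tau_i\le cr^2.$$

*Proof.* The polynomial $P=P_V$ is affine in each entry of $X$, and hence harmonic. Fix a smooth radial probability density $\psi$ on $\mathbb M$ that is positive exactly on $\{|Y|<3\}$. For a harmonic polynomial $Q$, the mean value property gives
$$D(Q):=\int|Q|\psi-|Q(0)|=\int|Q|\psi-\Big|\int Q\psi\Big|\ge0.$$

Consider the closed cone of harmonic polynomials of degree at most $j$ having a zero in $\{|Y|\le2\}$. By the maximum principle, each nonzero member changes sign in $\{|Y|<3\}$, so that $D(Q)>0$. Compactness and homogeneity give $|Q(0)|\le cD(Q)$ on this cone.

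If $i$ is singular and $X\in\mathbb B(X_i,r)$, we may take $Q(Y)=P(X+rY)$. This yields
$$|P(X)|\le c\,\big(|P|*\psi_r-|P|\big)(X).$$
The right side is nonnegative for every $X$. Applying Lemma 5.1 to $P$ and its translates, we bound the required sum by
$$c\int\big(|P|*\psi_r-|P|\big)\,d\tau\le c\int|P|\,(\rho*\psi_r-\rho)\,dX+ct^{-2}\le cr^2.$$
The last step uses $\|\rho*\psi_r-\rho\|_\infty\le cr^2$, which holds because $\psi$ is even. ∎

**Proof of Theorem 3.1(a).** Let $f=|P_V|^\alpha$, and let $\Pi$ consist of the polynomials of degree at most $j\alpha$. If $i$ is not singular, $f$ agrees on $\mathbb B(X_i,r)$ with one of the polynomials $\pm P_V^\alpha$, which we take as $Q_i$. If $i$ is singular, then $|P_V|\le cr$ on this ball, and we take $Q_i=0$. By Lemma 5.2, we may use
$$H=cr^\alpha,\qquad S^2=cr^{2\alpha-1}r^2.$$

Apply Theorem 5.2 with $V$ ranging over a $t^{-d-\alpha}$-net of the matrices with orthonormal columns. The function $f$ is Lipschitz in $V$, and all the measures have bounded mass. Together with Lemma 5.1, this gives for every $V$
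$$\Big|\int|P_V|^\alpha\,d(\mu-\rho)\Big|\le c\big(r^{\alpha+1/2}t^{-d/2}\sqrt{\log t}+r^\alpha t^{-d}\log t\big)\le ct^{-d\gamma}(\log t)^{5d\alpha}.$$
Since $t^d\sim N$, the reduction in Section 5.1 completes the proof. ∎

**Proof of Theorem 3.1(b).** Passing to orthogonal complements if necessary, assume $j=d$. Fix a subspace $W$ of dimension $d+1$, with unit sphere $\mathbb S^d$. Consider only the subspaces $F=W\cap u^\perp$, $u\in\mathbb S^d$.

By Hodge duality in $W$, a unit $d$-vector spanning $F$ depends linearly on $u$. Hence $[E_i,F]=|u\cdot w_i|$ for some $w_i\in W$. It follows that
$$\sum_ia_i[E_i,F]^\alpha=T\nu(u):=\int_{\mathbb S^d}|u\cdot w|^\alpha\,d\nu(w),$$
where $\nu$ is an even signed measure with at most $2N$ atoms. Also $1=T\nu_0$, where $\nu_0$ is a fixed positive multiple of surface measure.

By the Funk–Hecke formula (see [7, Chapter 3]), $T$ multiplies spherical harmonics of even degree $l$ by
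$$\lambda_l=\frac{c}{\Gamma\big(1+\frac{\alpha-l}2\big)\,\Gamma\big(\frac{\alpha+l+d+1}2\big)}.$$
Since $\alpha$ is odd, $|\lambda_l|\sim(1+l)^{-s}$, where $s=\alpha+(d+1)/2=d\gamma$.

There are $N$ antipodal pairs of caps of radius $cN^{-1/d}$ that are mutually disjoint and contain no atom of $\nu$. Place a rescaled copy of a fixed smooth bump of height 1 in each cap. Their sum is an even function $\varphi$ with
$$\int\varphi\,d\nu=0,\qquad\int\varphi\,d\nu_0\ge c,\qquad\|\varphi\|_{H^s}\le cN^{s/d}.$$
The Sobolev estimate follows by scaling for integer orders and by interpolation otherwise. Therefore
$$c\le\int\varphi\,d(\nu_0-\nu)=\int_{\mathbb S^d}(T^{-1}\varphi)(1-T\nu)\,du\le c_1N^\gamma\|1-T\nu\|_\infty.\qquad∎$$

### 5.5 Proof of Theorem 3.2

The class of convex bodies is too large for a union bound. The next two lemmas replace it by a family with finitely many parameters. Write $\partial_{ab}$ for differentiation in the entry $X_{ab}$.

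**Lemma 5.3.** *The function $g_K$ is convex in each entry of $X$, and $g_K\le cV_j(K)$ on any fixed ball. For every smooth $\Phi$ supported in that ball,*
$$\Big|\int g_K\,\partial_{ab}^2\Phi\Big|\le cV_j(K)\max_p\ \sup_{\xi\in\mathbb S^{j-1},\ \eta\in\mathbb R^m}\Big|\int_{\{Y:\,Y^T\xi=\eta\}}p\,\Phi\Big|.\tag{5.8}$$
*Here $p$ ranges over the monomials of degree at most $2j-2$. The last integral uses Lebesgue measure on the indicated affine subspace.*

*Proof.* The bound on $g_K$ follows from $\operatorname{vol}_j(K|E)\le V_j(K)$. For the other assertions we may assume, by approximation, that $K$ is smooth with positive curvature. Let $h$ be its support function.

Fix $X$, and let $K'\subset\mathbb R^{j+1}$ be the image of $K$ under $(x,y)\mapsto(x+Xy,y_b)$. Its support function is $h'(\xi,s)=h(\xi,X^T\xi+se_b)$. Define $\kappa$ by
$$\operatorname{adj}\nabla^2h'(u)=\kappa(u)\,uu^T.$$
This function is homogeneous of degree $-j-2$. On the unit sphere it is the density of the surface area measure of $K'$.

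The number $g_K(X+ze_ae_b^T)$ equals $|w|\operatorname{vol}_j(K'|w^\perp)$, where $w=(-ze_a,1)$. We apply Cauchy's projection formula and move the integral radially from the sphere to the cylinder. This gives
$$g_K(X+ze_ae_b^T)=\frac12\int_{\mathbb S^{j-1}}\int_{\mathbb R}|s-z\xi_a|\,\kappa(\xi,s)\,ds\,d\xi.$$
Convexity in $z$ follows, and
$$\partial_{ab}^2g_K(X)=\int_{\mathbb S^{j-1}}\xi_a^2\,\kappa(\xi,0)\,d\xi.$$

Now $\kappa(\xi,0)=\det\big(W^T\nabla^2h(\xi,X^T\xi)\,W\big)$. The columns of $W$ are $(0,e_b)$ and the $j-1$ vectors $(\zeta,X^T\zeta)$, where $\zeta$ runs through an orthonormal basis of $\xi^\perp$. Let $s_j$ be the sum of the principal $j\times j$ minors of $\nabla^2h$. Since $\nabla^2h$ is positive semidefinite, $s_j$ bounds the absolute value of every $j\times j$ minor. The Cauchy–Binet formula therefore gives
$$\partial_{ab}^2g_K(X)=\sum_pp(X)\int_{\mathbb S^{j-1}}M_p(\xi,X^T\xi)\,d\xi,\qquad|M_p|\le c\,s_j.$$

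The function $s_j$ is homogeneous, and $\int_{\mathbb S^{n-1}}s_j=cV_j(K)$. Its integral over $\{|\xi|=1,\ |\eta|\le c\}$ is thus at most $cV_j(K)$. Multiplying the last formula by $\Phi$, integrating by parts and using Fubini's theorem proves (5.8). ∎

**Lemma 5.4.** *There are functions $\psi^\pm\in C_c^\infty(\mathbb M)$ and a finite list of triples $(p,e,\phi)$, where $p$ is a polynomial, $e\ge0$ and $\phi\in C_c^\infty(\mathbb S^{j-1}\times\mathbb R^m)$, with the following property. For a dyadic number $\delta_0<1$, let $\mathcal F$ consist of the translates of $\psi^\pm$ and the functions*
$$f=\sum_{\delta_0<\delta\le1}f^{(\delta)},\qquad f^{(\delta)}(X)=\delta^{2-m+e}\,p(X)\,\phi\Big(\xi,\frac{\eta-X^T\xi}{\delta}\Big),\tag{5.9}$$
*where $\delta$ is dyadic, $\xi\in\mathbb S^{j-1}$ and $\eta\in\mathbb R^m$. Then every finite positive measure $\mu$ on $\operatorname{supp}\rho$ satisfies*
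$$\Big|\int g_K\,d(\mu-\rho)\Big|\le cV_j(K)\Big(\delta_0^2+\sup_{f\in\mathcal F}\Big|\int f\,d(\mu-\rho)\Big|\Big).\tag{5.10}$$

*Proof.* Let $\varphi$ be a smooth, even, compactly supported probability density on $\mathbb R$. If $g$ is convex, then $s\mapsto\int g(x-sy)\varphi(y)\,dy$ is even and convex. Comparing its values at $0,1,2$ gives
$$g*(2\varphi-\varphi_2)\le g\le g*\varphi.$$
Start with $\psi^\pm=1$ in zero variables. Each time a variable is added, replace the pair $(\psi^+,\psi^-)$ by
$$\big(\psi^+\otimes\varphi,\ \ 2\psi^-\otimes\varphi-\psi^+\otimes\varphi_2\big).$$
By induction and scaling, we obtain even kernels of integral 1 on $\mathbb M$ such that
$$g*\psi^-_\delta\le g\le g*\psi^+_\delta$$
for every $\delta>0$ and every $g$ that is convex in each entry.

Let $\sigma=\mu-\rho$. Since $\mu\ge0$ and $\|\rho*\psi^\pm_{\delta_0}-\rho\|_\infty\le c\delta_0^2$, we get
$$\Big|\int g_K\,d\sigma\Big|\le c\,\delta_0^2V_j(K)+\max_\pm\Big|\int g_K\,(\psi^\pm_{\delta_0}*\sigma)\Big|.$$

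Let $\psi$ be either kernel. It is a linear combination of tensor products of even probability densities. An even function in $C_c^\infty(\mathbb R)$ with integral zero is the second derivative of a function in $C_c^\infty(\mathbb R)$. Changing one factor at a time, we find $\Theta^{ab}\in C_c^\infty(\mathbb M)$ with $\psi_{1/2}-\psi=\sum_{a,b}\partial_{ab}^2\Theta^{ab}$. Telescoping gives
$$\psi_{\delta_0}*\sigma=\psi*\sigma+\sum_{a,b}\partial_{ab}^2\Big(\sum_{\delta_0<\delta\le1}\delta^2\,\Theta^{ab}_\delta*\sigma\Big).$$

The first term contributes at most $cV_j(K)\|\psi*\sigma\|_\infty$. We apply (5.8) to each of the others. For $\Theta=\Theta^{ab}$,
$$\int_{Y^T\xi=\eta}p(Y)\,\Theta_\delta(Y-X)\,dY=\delta^{-m}\int_{W^T\xi=(\eta-X^T\xi)/\delta}p(X+\delta W)\,\Theta(W)\,dW.$$
Expanding $p(X+\delta W)$ into monomials produces the functions (5.9), and (5.10) follows. ∎

Fourier inversion in the second variable of $\phi$ shows that, for every compactly supported measure $\sigma$,
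$$\Big|\int f^{(\delta)}d\sigma\Big|\le\delta^2\int_{\mathbb R^m}|\hat\phi(\xi,\delta\theta)|\,|\widehat{p\sigma}(\xi\theta^T)|\,d\theta.\tag{5.11}$$

**Proof of Theorem 3.2(a).** Choose $\delta_0\sim t^{-d/m}$. By Theorem 5.1 and (5.11), we have $|\int f\,d(\tau-\rho)|\le ct^{-R}$ for all $f\in\mathcal F$ and every fixed $R$. Moreover, (5.2) with $p=1$ shows that the image of $\tau$ under $X\mapsto X^T\xi$ has a uniformly bounded density. Hence
$$\tau\{X:|\eta-X^T\xi|\le\delta\}\le c\delta^m,\qquad\delta>0.\tag{5.12}$$

For $f$ as in (5.9), let $Q_i$ be the first degree Taylor polynomial of $\sum_{\delta\ge r}f^{(\delta)}$ at $X_i$. On $\mathbb B(X_i,r)$,
$$|f(X)-Q_i(X)|\le c\sum_{\delta_0<\delta\le1}\delta^{2-m}\min(1,r^2/\delta^2)\,\mathbf 1\{|\eta-X^T\xi|\le c\delta\}.$$
The right side does not depend on $i$. By Minkowski's inequality and (5.12), its norm in $L^2(\tau)$ is at most
$$c\sum_\delta\delta^{2-m/2}\min(1,r^2/\delta^2)\le cr^{2-m/2},$$
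because $0<2-m/2<2$. We may thus take $S=cr^{2-m/2}$ and $H=c\delta_0^{2-m}\log t$. These values also serve for the translates of $\psi^\pm$, whose Taylor remainders are at most $cr^2$.

The members of $\mathcal F$ that do not vanish on $\operatorname{supp}\rho$ have parameters in a fixed bounded set. They depend on these parameters with Lipschitz constant at most $t^c$. A subfamily of size $t^{c_1}$ therefore approximates them all within $t^{-d}$ on $\operatorname{supp}\rho$.

Apply Theorem 5.2 to this subfamily and use (5.10). The relative error is at most
$$c\big(\delta_0^2+r^{2-m/2}t^{-d/2}\sqrt{\log t}+\delta_0^{2-m}t^{-d}\log^2t\big).$$
Here $\delta_0^{2-m}t^{-d}\sim\delta_0^2\sim N^{-2/m}$, and $\beta\le2/m$. This proves (3.2). ∎

**Proof of Theorem 3.2(b).** Now $d=m$. Define $\mu$ as in (5.4), with $\chi_r$ replaced by the unit mass at the origin. It has at most $ct^m$ atoms. For $\sigma=\mu-\rho$, property 3 of Theorem 5.1 remains true, and so does (5.5) with $\hat\chi=1$.

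Fix $\xi$ and $T\ge1$. Let
$$D_T=\{\xi\theta^T:|\theta|\le T\},\qquad b_k=1+\operatorname{dist}(k,D_T).$$
By (5.3), $b_k\ge(t/T)^{1/d}$ for every nonzero $k\in\Lambda_t$. Applying (5.3) to differences shows that a translate of $D_{t/8}+\mathbb B(0,1/8)$ contains at most one lattice point. Covering $D_T+\mathbb B(0,b)$ by such translates gives
$$\#\{k:b_k\le b\}\le c(1+T/t)^m\,b^{d^2},\qquad b\ge1.$$
We use (5.5) and the rapid decay of $\widehat{p\tilde\rho}$, and sum over dyadic ranges of $b_k$. Since $m\le3$,
$$\int_{|\theta|\le T}|\widehat{p\sigma}(\xi\theta^T)|\,d\theta\le c\sum_{k\ne0}b_k^{-d^2-3d}\le c(1+T/t)^m\min\big(1,(T/t)^3\big)\le c(T/t)^3.$$

As $\hat\phi$ decays rapidly, (5.11) gives $|\int f^{(\delta)}d\sigma|\le c\delta^2(\delta t)^{-3}$. With $\delta_0\sim1/t$, these bounds sum to at most $ct^{-2}$. By (5.10), the relative error is at most $ct^{-2}\sim N^{-2/m}$.

For the lower bound, let $E_1,\dots,E_N$ be arbitrary, and let $\mathbb B^n$ be the unit ball of $\mathbb R^n$. The body
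$$K=\operatorname{conv}\bigcup_i(\mathbb B^n\cap E_i)$$
has the same projection onto each $E_i$ as $\mathbb B^n$. The unit vectors within distance $\delta$ of $E_i$ have normalized measure at most $c\delta^m$. For $\delta=c_1N^{-1/m}$ with $c_1$ small, it follows that the support function satisfies $h_K\le\sqrt{1-\delta^2}$ on at least half of the sphere.

Since $0\le h_K\le1$, Urysohn's inequality in $E$ shows that $\operatorname{vol}_j(K|E)/\operatorname{vol}_j(\mathbb B^n|E)$ is at most the mean of $h_K$ over the unit sphere of $E$. Averaging over $E$ gives
$$V_j(K)\le(1-\delta^2/4)\,V_j(\mathbb B^n).$$
Any estimate based on the $N$ projections therefore has relative error at least $cN^{-2/m}$ for one of these two bodies. ∎

## 6 Conclusions

Theorem 3.1 identifies the exponent in the discretization of the Cauchy–Crofton formula in every dimension and codimension. Up to a logarithmic factor, $\epsilon^{-2d/(d+3)}$ projections are necessary and sufficient, where $d=\max(j,n-j)$. Positive linear formulas attain this bound, and nonlinear use of the same data cannot improve the exponent.

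From the viewpoint of shallow networks, the result shows that the choice of representing measure affects the rate given by the method of [11]. For the cosine kernel, the invariant measure gives a suboptimal exponent whenever $2\le j\le n-2$, while the measure of Theorem 5.1 gives the optimal one.

Two questions remain open here. We have not determined which power of the logarithm, if any, is needed in (3.1). For general convex bodies with $n-j\in\{2,3\}$ and $j>n-j$, the upper and lower exponents in Theorem 3.2 and Remark 3.2 differ.
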